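\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Graduated Optimization for Star-Convex Bandits:\\
$\sqrt T$ Regret without Convexity or Continuity}
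\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Star-convexity, and its relaxation quasar-convexity, are standard conditions under which a non-convex function can be minimized globally. It has not been known whether they also allow $\mathrm{poly}(d)\sqrt T$ regret when the learner sees one noisy function value per round.

We show that they do. We give an efficient algorithm, based on adaptive Gaussian smoothing, whose regret is $\tilde O(d^{3/2}\sqrt T)$ for every bounded measurable star-convex loss on every convex body in $\R^d$. This matches the best bound in the literature for convex losses, and the dependence on $T$ is optimal up to logarithms. The result extends to $\gamma$-quasar-convex losses at a cost polynomial in $1/\gamma$, and to adversarial sequences of losses with a common center. As a consequence, a star-convex function can be minimized to accuracy $\eps$ from $\tilde O(d^3/\eps^2)$ noisy values, or from $d^3\,\mathrm{polylog}(d/\eps)$ exact values.
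\end{abstract}

\section{Introduction}

In many learning problems the only way to examine a loss is to try a point, pay for it, and observe a noisy value. If the loss is convex, $T$ such trials in dimension $d$ can be made with regret $\tilde O(d^{3/2}\sqrt T)$. If it is merely Lipschitz, the regret is of order $T^{(d+1)/(d+2)}$ \citep{KSU}. One would like to know how much of convexity is needed for the first kind of behavior.

A natural candidate is \emph{star-convexity}, which imposes the convexity inequality only on segments that end at the minimizer $x^*$. It places no restriction on how different rays from $x^*$ relate to each other. For example, $\|x-x^*\|$ times any non-negative function of the direction of $x-x^*$ is star-convex. Such a function may be discontinuous everywhere except at $x^*$. \citet{LV} showed that star-convex functions can nevertheless be minimized in polynomial time from accurate values. Their method does not control the loss of the points it queries. The $\sqrt T$ analyses for convex bandits do control it, but they use convexity between points other than $x^*$. This leaves the following question:
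\textbf{is $\mathrm{poly}(d)\sqrt T$ regret attainable for star-convex losses?}

We answer it using adaptive Gaussian smoothing, which resembles the graduated optimization of \citet{HLS}. Their method takes stochastic gradient steps on a smoothed version of the objective, which it accesses only by sampling. It then refines the smoothing, while keeping the next target within a few smoothing radii of the current point. They obtain this invariant from two assumptions, \emph{centering} and local strong convexity of the smoothed functions. We let the smoothing be an ellipsoid whose shape follows the observations, and we prove that star-convexity alone then keeps $x^*$ centered. Our results are as follows.
\begin{itemize}
\item We give an algorithm with regret $\tilde O(d^{3/2}\sqrt T)$ for bounded measurable star-convex losses on any convex body (Theorem~\ref{thm:main}). The losses may change adversarially if their center stays fixed, and this proviso is necessary (Proposition~\ref{prop:center}).
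\item For $\gamma$-quasar-convex losses the regret is $\tilde O(\gamma^{-7/2}d^{3/2}\sqrt T)$. It improves to $\tilde O((d/\gamma)^{3/2}\sqrt T)$ for Lipschitz losses, where the Lipschitz constant enters only through logarithms.
\item We deduce that $\tilde O(d^3/\eps^2)$ noisy values, or $d^3\,\mathrm{polylog}(d/\eps)$ exact values, suffice to minimize a star-convex function (Section~\ref{sec:zo}).
\end{itemize}

The proof has two main steps. A Gaussian identity (Lemma~\ref{lem:identity}) shows that the effect of reshaping the smoothing is paid for by the derivative of the loss along rays from $x^*$. This is the only derivative whose sign we know. In addition, ball smoothing with a heavy-tailed random radius turns any bounded quasar-convex function into a Lipschitz one, up to a tiny error (Lemma~\ref{lem:pareto}).

\subsection{Related Work}

Graduated optimization goes back to \citet{BZ}. \citet{HLS} proved global convergence for a class they call $\sigma$-nice, using $\tilde O(d^2/\sigma^2\eps^4)$ noisy values. \citet{Iwakiri} update the point and a scalar smoothing radius in a single loop.

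Star-convex functions were introduced by \citet{NP}. Quasar-convexity arose in the identification of linear dynamical systems \citep{HMR}, and its first-order complexity was studied by \citet{HSS}. \citet{GH} give stochastic zero-order methods for smooth quasar-convex objectives, and \citet{GLZ} study online learning under a related condition. For Lipschitz quasar-convex losses and one noisy value per round, the argument of \citet{FKM} carries over and gives regret of order $T^{3/4}$. We know of no better bound with polynomial dependence on $d$ for this class, and of no regret bound without continuity.

The closest work on the function class is that of \citet{LV}. They minimize measurable star-convex functions in time polynomial in $d$ and $\log(1/\eps)$, by applying the ellipsoid method to a Gaussian blur of the logarithm of the objective. Our random smoothing radius, and the power transform in Corollary~\ref{cor:exact}, are related to their random blurring widths and to their use of the logarithm.

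For convex losses, $\mathrm{poly}(d)\sqrt T$ regret was obtained by \citet{AFHKR}. Shrinking exploration regions appear in \citet{HL} and \citet{BLE}. The closest work on the algorithmic side is the Gaussian second-order method of \citet{LG}, which has regret $\tilde O(d^{3/2}\sqrt T)$. It was extended to constrained and adversarial problems by \citet{FHLM} and \citet{BJLR}. Our Gaussian update is essentially theirs, and is also a form of natural evolution strategy \citep{NES}. Their analyses use convex surrogate losses, which are not available here. Our extension beyond the domain modifies the gauge construction used by \citet{Mhammedi} and \citet{FHLM}.

Lower bounds for convex losses apply to our problem. Regret $\Omega(d\sqrt T)$ is unavoidable already for linear losses \citep{DHK}. A lower bound of order $d^{4/3}\sqrt T$, for convex losses with Gaussian noise and large $T$, appears in \citet{Hidden}.

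\section{Setting}\label{sec:setting}

Let $\B$ be the closed Euclidean unit ball, and let $\K\subset\R^d$ be a compact convex set with $\rho\B\subseteq\K\subseteq\B$. Our assumptions on the losses are affine invariant, so by John's theorem every convex body can be brought to this form with $\rho=1/d$.

A point $x^*\in\K$, unknown to the learner, is fixed in advance. In each round $t=1,\dots,T$:
\begin{enumerate}
\item An adversary who knows the past chooses a Borel function $f_t:\K\to[0,1]$ that is $\gamma$-quasar-convex about $x^*$ (Definition~\ref{def:quasar}).
\item The learner plays $x_t\in\K$ and observes $y_t=f_t(x_t)+\nu_t$. The noise satisfies $|\nu_t|\le1$ and has mean zero given the past, $f_t$ and the learner's random choices in this round.
\end{enumerate}
The learner knows $\K$, $\gamma$ and $T\ge3$. Its regret is
\[
\Reg_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).
\]
The stochastic bandit problem is the case $f_1=\dots=f_T$. Computation is in the real-number model.

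\section{Preliminaries and Notation}

\paragraph{Notation:} We write $x^{(\lambda)}=x^*+\lambda(x-x^*)$ for the contraction of $x$ towards $x^*$, and $\|x\|_M^2=x^\top Mx$. The symbol $\E_t$ denotes expectation given the past and the loss of round $t$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of logarithms of the parameters.

\subsection{Quasar-Convexity}

\begin{definition}\label{def:quasar}
Let $\gamma\in(0,1]$. A function $f$ on a convex set is \emph{$\gamma$-quasar-convex about $x^*$} if $x^*$ minimizes $f$ and
\[
f(x^{(\lambda)})-f(x^*)\le\lambda^\gamma\big(f(x)-f(x^*)\big)
\qquad\text{for all $x$ and all }\lambda\in(0,1].
\]
We call $x^*$ the \emph{center}. If $\gamma=1$, the function is \emph{star-convex}.
\end{definition}

The condition becomes weaker as $\gamma$ decreases. Differentiating at $\lambda=1$ shows that, wherever $f$ is differentiable,
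\begin{equation}\label{eq:radial}
\ip{\nabla f(x)}{x-x^*}\ \ge\ \gamma\big(f(x)-f(x^*)\big)\ \ge\ 0 .
\end{equation}
For continuously differentiable $f$, \eqref{eq:radial} is the usual definition, and integrating it along rays gives back Definition~\ref{def:quasar}. We will twice use the inequality
\begin{equation}\label{eq:sqrt}
\frac{\lambda q}{\lambda q+1-\lambda}\le\frac{2\lambda}{1+\lambda}\le\sqrt\lambda
\qquad\text{for }\lambda\in(0,1],\ q\in[1,2].
\end{equation}

\subsection{Gaussian Facts}

Let $z\sim N(0,I_d)$ and $A=A(z)=\|z\|^2-d$. For $v\in\R^d$ and $Z\ge1$,
\begin{equation}\label{eq:tails}
\Pr\big[|\ip vz|>2\|v\|\sqrt Z\big]\le2e^{-2Z},\qquad
\Pr\big[|A|>7\sqrt d\,Z\big]\le2e^{-2Z}.
\end{equation}
The second bound follows from $\Pr[|A|>2\sqrt{dx}+2x]\le2e^{-x}$ \citep[Lemma~1]{LM}. A polynomial $Q$ of degree at most two satisfies \citep[Theorem~5.10]{Janson}
\begin{equation}\label{eq:hyper}
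\|Q(z)\|_{L^k}\le(k-1)\|Q(z)\|_{L^2}\qquad(k\ge2).
\end{equation}
Finally, for a Lipschitz function $\phi$ and a polynomial vector field $V$, integration by parts gives
\begin{equation}\label{eq:parts}
\E\ip{\nabla\phi(z)}{V(z)}=\E\big[\phi(z)\big(\ip z{V(z)}-\dv V(z)\big)\big].
\end{equation}

\section{Smoothing Quasar-Convex Functions}

Section~\ref{sec:pareto} replaces a measurable loss by a Lipschitz one. Section~\ref{sec:extend} extends the latter to $\R^d$ and shows how to sample it. Section~\ref{sec:identity} proves the identity that lets us refine a Gaussian smoothing without convexity.

\subsection{Smoothing at a Random Scale}\label{sec:pareto}

For $f:\K\to[0,1]$ and $s\in(0,1]$, define
\[
\hat f_s(x)=\E\, f\Big(\frac{x+su}{1+s}\Big),\qquad u\text{ uniform in }\rho\B .
\]
This is the ball smoothing of \citet{FKM} and \citet{HLS}, shifted so that it stays in $\K$. Contracting towards $x^*$ also contracts the ball, so Definition~\ref{def:quasar} compares $\hat f_s$ with $\hat f_{\lambda s}$ rather than with itself. We therefore mix the scales with a power law, which changes little under contraction. Set
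\begin{equation}\label{eq:params}
\beta=\frac\gamma4,\qquad s_0=(3T)^{-1/\beta},\qquad\theta=\frac1{3T-1},\qquad m(s)=\beta\theta s^{-1-\beta}.
\end{equation}
Then $m$ is a probability density on $[s_0,1]$. Let $\bar f=\int_{s_0}^1\hat f_s\,m(s)\,ds$.

\begin{lemma}\label{lem:pareto}
Let $f:\K\to[0,1]$ be Borel and $\gamma$-quasar-convex about $x^*$, and let $g=\max\{f(x^*),\,\bar f-2\theta\}$. Then $g:\K\to[0,1]$ is $\beta$-quasar-convex about $x^*$ and $\frac{d}{\rho s_0}$-Lipschitz. Moreover $g(x^*)=f(x^*)$ and $\bar f-1/T\le g\le\bar f$.
\end{lemma}

\begin{proof}
The uniform laws on two balls of radius $r$, with centers at distance $\Delta\le 2r$, are at total variation distance at most $1-(1-\Delta/2r)^d\le d\Delta/r$. Hence $\hat f_s$ is $\frac d{\rho s}$-Lipschitz, which gives the Lipschitz bound. The bounds on $g-\bar f$ follow from $\bar f\ge f(x^*)$ and $2\theta\le1/T$.

Put $\psi_s=\hat f_s-f(x^*)$ and $\bar\psi=\bar f-f(x^*)$. Both take values in $[0,1]$. For $s\le1$,
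\[
\frac{x^{(\lambda)}+\lambda su}{1+\lambda s}=\Big(\frac{x+su}{1+s}\Big)^{(\tau)},
\qquad\tau=\frac{\lambda(1+s)}{1+\lambda s}\le\sqrt\lambda,
\]
where the inequality is \eqref{eq:sqrt} with $q=1+s$. So $\psi_{\lambda s}(x^{(\lambda)})\le\lambda^{2\beta}\psi_s(x)$. Since $\lambda m(\lambda s)=\lambda^{-\beta}m(s)$, a change of variable gives
\[
\bar\psi(x^{(\lambda)})
=\lambda^{-\beta}\int_{s_0/\lambda}^{1/\lambda}\psi_{\lambda s}(x^{(\lambda)})\,m(s)\,ds
\le\lambda^{\beta}\bar\psi(x)+\lambda^{-\beta}\int_1^{1/\lambda}m(s)\,ds .
\]
The last integral equals $\theta(1-\lambda^\beta)$. If $\lambda^\beta\ge1/2$, we conclude that
\[
\bar\psi(x^{(\lambda)})-2\theta\le\lambda^\beta\big(\bar\psi(x)-2\theta\big).
\]
Iterating extends this to all $\lambda\in(0,1]$. At $x=x^*$ it forces $\bar\psi(x^*)\le2\theta$, so $g(x^*)=f(x^*)=\min g$. Taking positive parts shows that $g$ is $\beta$-quasar-convex.
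\end{proof}

The Lipschitz constant of $g$ is huge. Everything below will depend on it only through its logarithm.

\subsection{Extending Beyond the Domain}\label{sec:extend}

Let $\pi(x)=\min\{q\ge1:x\in q\K\}$. This function is convex and $(1/\rho)$-Lipschitz, and $x/\pi(x)\in\K$. Given $L\ge1$, $\alpha>0$ and $g:\K\to[0,1]$, put $\omega(x)=L(\pi(x)-1)$ and
\[
\tilde g(x)=\begin{cases}
(1-\omega(x))\,g\big(x/\pi(x)\big)+3\omega(x)&\text{if }\omega(x)\le1,\\
3\,\omega(x)^{\alpha}&\text{if }\omega(x)\ge1.
\end{cases}
\]
A convex extension may have to reach values of order $L$. Quasar-convexity lets us flatten it.

\begin{lemma}\label{lem:extend}
Let $g$ be $L$-Lipschitz and $\beta$-quasar-convex about $x^*$, for some $\beta\in(0,1]$. Let $\alpha\le\min\{\beta/2,\,1/\log(2L/\rho)\}$. Then $\tilde g$ is $(5L/\rho)$-Lipschitz and $\alpha$-quasar-convex about $x^*$ on $\R^d$. It agrees with $g$ on $\K$, satisfies $\tilde g(x)\ge g(x/\pi(x))$ everywhere, and is at most $9$ on $2\B$.
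\end{lemma}

\begin{proof}
The two formulas agree when $\omega=1$. The map $x\mapsto x/\pi(x)$ is $(2/\rho)$-Lipschitz and $\omega$ is $(L/\rho)$-Lipschitz, which gives the Lipschitz bound. On $2\B$ we have $\omega\le2L/\rho$, so $\tilde g\le3e\le9$. The two comparisons with $g$ are immediate, and they show that $x^*$ minimizes $\tilde g$. It remains to compare $x$ with $y=x^{(\lambda)}$. Write $g^*=g(x^*)$.

Suppose first that $\omega:=\omega(x)\le1$. Let $q=\pi(x)\in[1,2]$, $b=x/q$ and $q'=\lambda q+1-\lambda$. Then $y/q'=b^{(\tau)}$ with $\tau=\lambda q/q'\le\sqrt\lambda$. In particular $y/q'\in\K$, so $\pi(y)\le q'$. On $[\pi(y),q']$ the Lipschitz function
\[
k\mapsto\big(1-L(k-1)\big)\,g(y/k)+3L(k-1)
\]
has derivative at least $2L-L\|y\|/k^2>0$ almost everywhere. Its value at $\pi(y)$ is $\tilde g(y)$, and $L(q'-1)=\lambda\omega$. Let $\psi=g(b)-g^*$ and $M=3-g^*$, so that $\psi\le M/2$. Then
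\begin{align*}
\tilde g(y)-g^*&\le(1-\lambda\omega)\lambda^{\beta/2}\psi+\lambda\omega M\\
&\le\lambda^{\beta/2}\Big[(1-\omega)\psi+\omega M\Big(\frac{1-\lambda}2+\sqrt\lambda\Big)\Big]
\le\lambda^{\beta/2}\big(\tilde g(x)-g^*\big),
\end{align*}
where the last step uses $\sqrt\lambda\le(1+\lambda)/2$.

Suppose next that $\omega(x),\omega(y)\ge1$. By convexity $\omega(y)\le\lambda\omega(x)$. Since $g^*\ge0$, it follows that $\tilde g(y)-g^*\le\lambda^\alpha(\tilde g(x)-g^*)$. If $\omega(y)<1<\omega(x)$, combine the two cases at a point of $[y,x]$ where $\omega=1$.
\end{proof}

\subsubsection{Access by Sampling}

We never compute $g$ or $\tilde g$. Fix
\begin{equation}\label{eq:Lalpha}
L=\frac d{\rho s_0},\qquad\alpha=\frac1{\log(2L/\rho)} .
\end{equation}
Since $T\ge3$, we have $\alpha\le\beta/\log(3T)\le\beta/2$. So Lemma~\ref{lem:extend} applies to the function $g$ of Lemma~\ref{lem:pareto}. The oracle in Figure~\ref{fig:oracle} estimates $\tilde g/9$ from a single play in $\K$.

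\begin{figure}[t]
\begin{framed}
\textbf{Oracle}: $\mathrm{Sample}$\\
\textbf{Input}: $X\in2\B$\\
Draw $s$ with density $m$ on $[s_0,1]$, and $u$ uniformly from $\rho\B$.\\
Play $x=\big(X/\pi(X)+su\big)/(1+s)\in\K$ and observe $y$.\\
\textbf{Return}: $Y=\frac19\big[(1-\omega(X))\,y+3\omega(X)\big]$ if $\omega(X)\le1$, and $Y=\frac13\omega(X)^\alpha$ otherwise.
\end{framed}
\caption{Noisy values of the smoothed and extended loss.}\label{fig:oracle}
\end{figure}

\begin{lemma}\label{lem:oracle}
For every $X\in2\B$, the oracle satisfies $|Y|\le1$,
\[
\big|\E Y-\tilde g(X)/9\big|\le1/T,\qquad
\E f(x)-f(x^*)\le\tilde g(X)-\tilde g(x^*)+1/T .
\]
\end{lemma}

\begin{proof}
We have $y\in[-1,2]$ and $\omega(X)^\alpha\le e$, so $|Y|\le1$. Also $\E y=\E f(x)=\bar f(X/\pi(X))$, which is within $1/T$ of $g(X/\pi(X))$. This gives the first inequality. The second follows because $g(X/\pi(X))\le\tilde g(X)$ and $\tilde g(x^*)=f(x^*)$.
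\end{proof}

\subsection{A Gaussian Identity}\label{sec:identity}

In the next lemma, $\phi$ should be thought of as the loss in coordinates where the smoothing is standard Gaussian and the center is at $v/\delta$. Then $\xi$ is the radial derivative from \eqref{eq:radial}. The left side of \eqref{eq:identity} contains the term $v^\top Hv$, where $H=\E[\phi\,(zz^\top-I)]$ is the Hessian of the smoothed loss. This matrix may be indefinite. The right side involves the loss only through $\xi$ and $\phi$.

\begin{lemma}\label{lem:identity}
Let $\phi:\R^d\to\R$ be Lipschitz, $v\in\R^d$ and $\delta>0$. Put
\[
\xi(z)=\ip{\nabla\phi(z)}{z-v/\delta},\qquad h(z)=1+\delta\ip vz+\delta^2(A+1).
\]
Then
\begin{equation}\label{eq:identity}
\E\Big[\phi\cdot\Big(\frac{\ip vz}\delta-A+\ip vz^2-\|v\|^2\Big)\Big]
=-\E[\xi h]+\delta^2\,\E\big[\phi\cdot(A^2-A-2d)\big].
\end{equation}
\end{lemma}

\begin{proof}
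Let $V=h\cdot(z-v/\delta)$ and $\ell=\ip vz$. Then
\[
\ip zV-\dv V=h\cdot(A-\ell/\delta)-\ip{\nabla h}{z-v/\delta},\qquad\nabla h=\delta v+2\delta^2z .
\]
Expanding the two terms,
\begin{align*}
h\cdot(A-\ell/\delta)&=A-\ell/\delta-\ell^2-\delta\ell+\delta^2(A^2+A),\\
\ip{\nabla h}{z-v/\delta}&=-\delta\ell-\|v\|^2+2\delta^2(A+d).
\end{align*}
Their difference is $-(\ell/\delta-A+\ell^2-\|v\|^2)+\delta^2(A^2-A-2d)$. Now apply \eqref{eq:parts}.
\end{proof}

\section{Graduated Optimization of Lipschitz Losses}\label{sec:lip}

In this section the losses are Lipschitz on $\R^d$, and any point of $2\B$ may be queried. Fix $x^*\in\B$ and $L\ge1$. At the start of round $t$ the adversary chooses an $L$-Lipschitz function $g_t:\R^d\to\R$, which is $\gamma$-quasar-convex about $x^*$ and satisfies $|g_t|\le1$ on $2\B$. The learner queries $X_t\in2\B$ and receives $Y_t\in[-1,1]$. We allow a small bias:
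\begin{equation}\label{eq:bias}
\big|\E_t[Y_t\mid X_t]-g_t(X_t)\big|\le\sqrt{d/T}.
\end{equation}
Let $r_t=\E_t[g_t(X_t)]-g_t(x^*)\ge0$.

\begin{theorem}\label{thm:lip}
There are absolute constants $C_0,c>0$ for which the following holds. For every $p\in(0,1)$, Algorithm~\ref{alg:main} queries only points of $2\B$, and with probability at least $1-p$,
\[
\sum_{t=1}^Tr_t=O\Big((d/\gamma)^{3/2}\sqrt T\,\log^2\frac{2dLT}{\gamma p}\Big).
\]
\end{theorem}

\begin{algorithm}[t]
\caption{$\mathrm{StarOpt}$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: horizon $T$, parameters $\gamma$ and $L$, failure probability $p$
\STATE Set $Z=C_0\log\frac{2dLT}{\gamma p}$, \ $\delta=\frac{\sqrt\gamma}{32\sqrt d\,Z}$, \ $\eta=\frac{c\sqrt\gamma}{Z\sqrt{dT}}$ \ (if $T<dZ$, set $\eta=0$)
\STATE Set $\mu_1=0$ and $\Sigma_1=I$
\FOR{$t=1$ to $T$}
\STATE Draw $z_t\sim N(0,I)$ conditioned on the shell $\cA=\{z:|A(z)|\le7\sqrt d\,Z\}$
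\STATE Query $X_t=\mu_t+\delta\,\Sigma_t^{1/2}z_t$ and receive $Y_t$
\STATE Take a gradient step on the smoothed loss:
$$\mu'=\mu_t-\frac{\eta Y_t}{2\delta}\,\Sigma_t^{1/2}z_t$$
\STATE Reshape the smoothing:
$$\Sigma'=\Sigma_t^{1/2}\big(I+\eta Y_t(z_tz_t^\top-I)\big)^{-1}\Sigma_t^{1/2}$$
\STATE Set $\mu_{t+1}=\argmin_{\mu\in\B}\|\mu-\mu'\|_{(\Sigma')^{-1}}$
\STATE Obtain $\Sigma_{t+1}$ from $\Sigma'$ by lowering every eigenvalue above $9$ to $9$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to the conditioning on $\cA$ and the bias, $Y_tz_t$ and $Y_t(z_tz_t^\top-I)$ estimate the gradient and the Hessian of the smoothed loss. So the algorithm narrows the smoothing in directions where narrowing lowers the smoothed loss, and widens it in the others. This contrasts with the fixed halving schedule of \citet{HLS}.

\subsection{Analysis}

Throughout, $c$ is sufficiently small and $C_0$ is sufficiently large. On $\cA$ we have $\|z\|^2\le8dZ$, so $\|X_t\|\le1+3\delta\sqrt{8dZ}\le2$. Hence $r_t\le2$, and the theorem is trivial if $T<dZ$. Assume from now on that $T\ge dZ$, and put
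\[
\Gamma=\frac{dZ^{3/2}}{\sqrt\gamma},\qquad\text{so that}\qquad\eta\Gamma=c\sqrt{dZ/T}\le c .
\]
The matrix $B_t=\eta Y_t(z_tz_t^\top-I)$ has operator norm at most $8\eta dZ\le8c\le1/2$. So $\Sigma_t$ remains positive definite for any feedback in $[-1,1]$.

We measure how well $x^*$ is centered by the potential
\[
\Psi_t=\|v_t\|^2+\tr W_t-d-\log\det W_t,\qquad
v_t=\Sigma_t^{-1/2}(x^*-\mu_t),\quad W_t=e^{-2Z}\Sigma_t^{-1}.
\]
It is twice the relative entropy of $N(x^*,e^{-2Z}I)$ with respect to $N(\mu_t,\Sigma_t)$. Initially $\Psi_1\le1+2dZ$. Since $w-1-\log w\ge\max\{0,w/2-1\}$ for $w>0$, we have $\Psi_t\ge0$, and
\begin{equation}\label{eq:centered}
\Psi_t\le4dZ\quad\Longrightarrow\quad\|v_t\|^2\le4dZ\ \text{ and }\ \tr W_t\le10dZ .
\end{equation}
Define the quadratic polynomial
\[
G_t(z)=\frac{\ip{v_t}z}\delta-A(z)+\ip{v_t}z^2-\|v_t\|^2+z^\top W_tz-\tr W_t .
\]
It has mean zero under $N(0,I)$. When $\Psi_t\le4dZ$,
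\begin{equation}\label{eq:Gnorm}
\|G_t\|_{L^2}\le\|v_t\|/\delta+\sqrt2\big(\sqrt d+\|v_t\|^2+\tr W_t\big)\le90\,\Gamma .
\end{equation}
Finally, let $\cG_t=\cA\cap\{z:|\ip{v_t}z|\le2\|v_t\|\sqrt Z\}$. By \eqref{eq:tails}, its complement has Gaussian measure at most $4e^{-2Z}$.

The first lemma says that $\eta Y_tG_t(z_t)$ is the first-order change in the potential.

\begin{lemma}\label{lem:step}
If $\Psi_t\le4dZ$ and $z_t\in\cG_t$, then $\Psi_{t+1}\le\Psi_t+\eta Y_tG_t(z_t)+7000\,\eta^2\Gamma^2$.
\end{lemma}

\begin{proof}
The last two steps of a round do not increase the potential. For the projection this holds because $x^*\in\B$. After the projection, an eigenvalue $\sigma$ of $\Sigma'$ with unit eigenvector $u$ contributes $k/\sigma+\log\sigma$ plus a constant, where $k=\ip{x^*-\mu_{t+1}}u^2+e^{-2Z}\le5$. This expression is increasing for $\sigma\ge9$.

It remains to bound the potential $\Psi'$ of $(\mu',\Sigma')$. Drop the index $t$ and put $a=\eta Yz/(2\delta)$. Then $x^*-\mu'=\Sigma^{1/2}(v+a)$, so
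\[
\Psi'-\Psi=(v+a)^\top(I+B)(v+a)-\|v\|^2+\tr(WB)-\log\det(I+B).
\]
Since $\|B\|\le1/2$, we have $-\log\det(I+B)\le-\tr B+\|B\|_F^2$. The terms linear in $\eta$ are
\[
2\ip va+v^\top Bv+\tr(WB)-\tr B=\eta YG(z).
\]
The remaining terms are
\[
\|a\|^2+2a^\top Bv+a^\top Ba+\|B\|_F^2\le3\|a\|^2+\|Bv\|^2+\|B\|_F^2 .
\]
On $\cG_t$ we have $\|z\|^2\le8dZ$ and $\ip vz^2\le16dZ^2$. Therefore
\begin{gather*}
\|a\|^2\le2048\,\eta^2\Gamma^2,\qquad
\|B\|_F^2\le\eta^2(\|z\|^4+d)\le65\,\eta^2\Gamma^2,\\
\|Bv\|^2\le2\eta^2\big(\|z\|^2\ip vz^2+\|v\|^2\big)\le264\,\eta^2\Gamma^2 .
\end{gather*}
Adding these bounds proves the lemma.
\end{proof}

The next lemma is the key step, and the only place in this section where quasar-convexity is used.

\begin{lemma}\label{lem:drift}
If $\Psi_t\le4dZ$, then $\E_t[Y_tG_t(z_t)]\le-\frac\gamma2\,r_t+200\,\Gamma\sqrt{d/T}$.
\end{lemma}

\begin{proof}
Drop the index $t$. In this proof $\E$ and the norms $L^k$ refer to an \emph{unconditioned} $z\sim N(0,I)$. Let $X=\mu+\delta\Sigma^{1/2}z$ and $\phi(z)=g(X)-g(x^*)\ge0$, and take $\xi$ and $h$ from Lemma~\ref{lem:identity}. By the chain rule and \eqref{eq:radial}, almost everywhere
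\[
\xi(z)=\ip{\nabla g(X)}{X-x^*}\ge\gamma\,\phi(z)\ge0 .
\]

We first dispose of the part of $G$ that involves $W$. By \eqref{eq:parts} and $\Sigma^{1/2}W=e^{-Z}W^{1/2}$,
\[
\E\big[\phi\cdot(z^\top Wz-\tr W)\big]=\delta e^{-Z}\,\E\ip{\nabla g(X)}{W^{1/2}z}
\le\delta e^{-Z}L\sqrt{\tr W}\le Le^{-Z}.
\]
Since $\E G=0$, Lemma~\ref{lem:identity} now gives
\begin{equation}\label{eq:J}
\E\Big[g(X)G+\frac\gamma2\phi\Big]\le\E J+Le^{-Z},\qquad
J=-\xi h+\delta^2(A^2-A-2d)\,\phi+\frac\gamma2\phi .
\end{equation}

We claim that $J\le0$ almost everywhere on $\cG$. On this set $\delta|\ip vz|\le4\delta\sqrt d\,Z\le1/8$. Also $A\ge-d$ and $\delta^2d\le1/8$. Hence $h\ge3/4$ and
\[
\delta^2(A^2-A-2d)\le\delta^2A^2\le49\,\delta^2dZ^2\le\gamma/4 .
\]
So $J\le-\frac34(\xi-\gamma\phi)\le0$, as claimed.

It remains to account for rare events. Both $\phi$ and $\xi$ are at most $L\|X-x^*\|\le L(2+3\delta\|z\|)$, so their $L^4$ norms are $O(L)$. The same holds for $g(X)$, as $|g(X)|\le1+\phi$. By \eqref{eq:hyper}, \eqref{eq:centered} and \eqref{eq:Gnorm}, the $L^4$ norms of $h$ and of $\delta^2(A^2-A-2d)$ are $O(1)$, and that of $G$ is $O(\Gamma)$. Thus $\|J\|_{L^2}+\|g(X)G\|_{L^2}=O(L\Gamma)$. By \eqref{eq:J} and Cauchy--Schwarz,
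\begin{align*}
\E\Big[\mathbf 1_{\cA}\Big(g(X)G+\frac\gamma2\phi\Big)\Big]
&\le\E\big[\mathbf 1_{\cG^c}|J|\big]+\E\big[\mathbf 1_{\cA^c}|g(X)G|\big]+Le^{-Z}\\
&=O(L\Gamma e^{-Z})\le\Gamma/T .
\end{align*}
Dividing by $\Pr[\cA]\ge1/2$ gives $\E_t[g(X_t)G(z_t)]\le-\frac\gamma2r_t+2\Gamma/T$. By \eqref{eq:bias} and \eqref{eq:Gnorm}, replacing $g(X_t)$ with $Y_t$ adds at most $\sqrt{d/T}\;\E_t|G(z_t)|\le180\,\Gamma\sqrt{d/T}$.
\end{proof}

Together the two lemmas show that centering is never lost, and this yields the regret bound.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\tau$ be the largest $n\le T$ such that $\Psi_1,\dots,\Psi_n\le4dZ$. The event $\{t\le\tau\}$ is determined before round $t$. Define the martingale differences
\[
D_t=\mathbf 1\{t\le\tau\}\,\big(Y_tG_t(z_t)-\E_t[Y_tG_t(z_t)]\big).
\]
By \eqref{eq:hyper}, \eqref{eq:Gnorm} and $\Pr[\cA]\ge1/2$, we have $\E_t|D_t|^k\le(360\,\Gamma k)^k$ for $k\ge2$. Since $\eta\Gamma\le c$ and $k^k\le e^kk!$,
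\[
\E_te^{\eta D_t}\le1+\sum_{k\ge2}(360e\,\eta\Gamma)^k\le\exp(C_1\eta^2\Gamma^2),\qquad C_1=2(360e)^2 .
\]
By the maximal inequality for non-negative supermartingales, with probability at least $1-e^{-Z}$,
\[
\eta\sum_{t\le\tau}D_t\le Z+C_1\eta^2\Gamma^2T=Z+C_1c^2dZ .
\]
With probability at least $1-4Te^{-2Z}$ we also have $z_t\in\cG_t$ for all $t$. For large $C_0$, both events hold with probability at least $1-p$. On them, Lemmas~\ref{lem:step} and~\ref{lem:drift} give
\[
\Psi_{\tau+1}+\frac{\eta\gamma}2\sum_{t\le\tau}r_t
\le(1+2dZ)+Z+\big((C_1+7000)c^2+200c\big)\,dZ\le4dZ .
\]
In particular $\Psi_{\tau+1}\le4dZ$, which forces $\tau=T$. As $\Psi_{T+1}\ge0$,
\[
\sum_{t=1}^Tr_t\le\frac{8dZ}{\eta\gamma}=\frac8c\,(d/\gamma)^{3/2}Z^2\sqrt T .\qedhere
\]
\end{proof}

\section{Graduated Optimization of Measurable Losses}\label{sec:general}

We return to the setting of Section~\ref{sec:setting}, where all plays must lie in $\K$ and the losses need not be continuous. Take $L$ and $\alpha$ from \eqref{eq:Lalpha}. Our algorithm runs $\mathrm{StarOpt}$ with input $(T,\alpha,L/\rho,p/2)$ and answers each query $X_t$ by $\mathrm{Sample}(X_t)$. Each round costs one play, one evaluation of $\pi$, one projection onto a ball in a quadratic norm, and $O(1)$ products and eigendecompositions of $d\times d$ matrices.

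\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_T:\K\to[0,1]$ be Borel and $\gamma$-quasar-convex about a common point. With probability at least $1-p$, the algorithm above satisfies
\[
\Reg_T=O\bigg(d^{3/2}\sqrt T\,\Big(\frac1\gamma\log\frac{dT}{\rho p}\Big)^{7/2}\bigg).
\]
If the losses are $L_0$-Lipschitz for a known $L_0\ge1$, a variant of the algorithm satisfies
\[
\Reg_T=O\Big((d/\gamma)^{3/2}\sqrt T\,\log^{7/2}\frac{dL_0T}{\gamma\rho p}\Big).
\]
\end{theorem}

The common center cannot be dropped, or even weakened to a common minimizer.

\begin{proposition}\label{prop:center}
Let $\K=\B$ and $d\ge2$. For every algorithm there are star-convex losses $f_1,\dots,f_T:\K\to[0,1]$, all vanishing at one point, on which its expected total loss is at least $T/2$. This holds even without noise.
\end{proposition}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde g_t$ be obtained from $f_t$ by Lemmas~\ref{lem:pareto} and~\ref{lem:extend}. The function $\tilde g_t/9$ is $(L/\rho)$-Lipschitz, $\alpha$-quasar-convex about $x^*\in\B$, and bounded by $1$ on $2\B$. By Lemma~\ref{lem:oracle} the feedback satisfies \eqref{eq:bias}. So Theorem~\ref{thm:lip} applies to these functions, with $\alpha$ in place of $\gamma$.

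Lemma~\ref{lem:oracle} also gives $\E_t[f_t(x_t)]-f_t(x^*)\le9r_t+1/T$. By the Azuma--Hoeffding inequality and Theorem~\ref{thm:lip}, with probability at least $1-p$,
\[
\Reg_T\le9\sum_{t=1}^Tr_t+1+\sqrt{T\log(2/p)}
=O\Big((d/\alpha)^{3/2}\sqrt T\,\log^2\frac{4dLT}{\alpha\rho p}\Big).
\]
By \eqref{eq:params} and \eqref{eq:Lalpha}, both $1/\alpha$ and the logarithm are $O\big(\gamma^{-1}\log\frac{dT}{\rho p}\big)$. This proves the first bound.

For Lipschitz losses, take $s=0$ in the oracle, with $L=L_0$ and $\alpha=\min\{\gamma/2,1/\log(2L_0/\rho)\}$. Apply Lemma~\ref{lem:extend} directly to $g=f_t$. The conclusions of Lemma~\ref{lem:oracle} then hold without the $1/T$ terms, and the same argument gives the second bound.
\end{proof}

Subgaussian noise costs a further factor $O(\sqrt{\log T})$. Indeed, clipping $y_t$ at that level changes its conditional mean by at most $1/T$, and after rescaling the total bias is still within \eqref{eq:bias}.

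\begin{proof}[Proof of Proposition~\ref{prop:center}]
Draw $x^\circ$ uniformly from $\B$, and draw $c_1,\dots,c_T$ independently and uniformly from $\{\pm e_1\}$. Let $f_t$ vanish on the ray from $c_t$ through $x^\circ$, and equal $\|x-c_t\|/2$ elsewhere. Then $f_t$ is star-convex about $c_t$, and $f_t(x^\circ)=0$.

Run the algorithm on the losses $\|x-c_t\|/2$ instead. Its plays are then independent of $x^\circ$, so almost surely $x_t$ lies on the $t$-th ray only if $x_t=c_t$. The two runs therefore coincide almost surely. Since $x_t$ is independent of $c_t$, the expected loss in round $t$ is $\frac14\E\big[\|x_t-e_1\|+\|x_t+e_1\|\big]\ge\frac12$. Some realization of $(x^\circ,c_1,\dots,c_T)$ does at least as badly as this average.
\end{proof}

\section{Zero-Order Optimization}\label{sec:zo}

Now fix one Borel $\gamma$-quasar-convex function $f:\K\to[0,1]$, with minimum $f^*$, and an accuracy $\eps\in(0,1/2]$.

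\begin{corollary}\label{cor:noisy}
With probability at least $1-p$, a point $x\in\K$ with $f(x)\le f^*+\eps$ can be found from $\tilde O\big(d^3/(\gamma^7\eps^2)\big)$ noisy values.
\end{corollary}

\begin{proof}
Choose $T$ so that Theorem~\ref{thm:main} gives $\Reg_T\le\eps T/4$ with probability $1-p/3$. Then at least half of the played points are $(\eps/2)$-optimal. Sample $\lceil\log_2(3/p)\rceil$ of the played points. Estimate their values within $\eps/4$ by repeated queries, with total failure probability $p/3$, and return the best.
\end{proof}

Exact values give linear convergence. The reason is that a small power of a quasar-convex function is still quasar-convex, and Theorem~\ref{thm:main} is polynomial in $1/\gamma$.

\begin{corollary}\label{cor:exact}
With probability at least $1-p$, a point $x\in\K$ with $f(x)\le f^*+2\eps$ can be found from $d^3\gamma^{-7}\,\mathrm{polylog}\big(\frac d{\gamma\rho\eps p}\big)$ exact values.
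\end{corollary}

\begin{proof}
Let $b=1/\log_2(1/\eps)\le1$. For a level $\ell\in[0,1]$ define $F_\ell=\max\{f-\ell,0\}^{\,b}$, which takes values in $[0,1]$. If $\ell\ge f^*$, then $f(x^{(\lambda)})-\ell\le\lambda^\gamma(f(x)-\ell)$. So $F_\ell$ is $b\gamma$-quasar-convex with minimum $0$.

To test the level $\ell$, run the algorithm of Theorem~\ref{thm:main} on $F_\ell$, with parameter $b\gamma$ and with $T$ so large that the regret bound is below $T/2$. If $\ell\ge f^*$, then with high probability some played point has $F_\ell(x)<1/2$, that is, $f(x)<\ell+\eps$.

Now bisect $[0,1]$. If the test at the midpoint $\ell$ finds a point with $f(x)<\ell+\eps$, keep the lower half. Otherwise keep the upper half. Give each of the $\lceil\log_2(1/\eps)\rceil$ tests an equal share of the failure probability. If no test fails, the lower endpoint never exceeds $f^*$. We also always hold a point whose value is at most the upper endpoint plus $\eps$. At the end the interval has length at most $\eps$.
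\end{proof}

\section{Discussion}

We have shown that $\tilde O(d^{3/2}\sqrt T)$ regret requires neither convexity nor continuity. It is enough that the loss grows like a power along the rays from its minimizer. The dependence on $T$ is optimal up to logarithms, but we have not determined the optimal dependence on the other parameters. Three questions seem natural.
\begin{itemize}
\item Are star-convex bandits strictly harder than convex ones? For Gaussian noise, our upper bound and the convex lower bound place the exponent of $d$ between $4/3$ and $3/2$.
\item What is the right dependence on $\gamma$, and does discontinuity really make it worse?
\item For which losses with spurious local minima does a data-driven smoothing remain centered? Lemma~\ref{lem:drift} uses \eqref{eq:radial} only after averaging against a weighted Gaussian.
\end{itemize}

\end{document}
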